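# Gradient List Decoding (GLD): A Sharp Cosine Threshold for Weight Update Attacks on Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning usually releases a weight update that has passed through many local steps, an optimizer and perhaps a defense. Surrogate model attacks assume that such an update exposes the data whenever its cosine similarity with some gradient is high. We determine how high is enough. For polynomially wide two-layer ReLU networks at random initialization and nearly orthogonal inputs, the threshold is
$$\rho_*=\sqrt{1/2+1/\pi}\approx0.9046 .$$
Above it, a single polynomial-time attack recovers information about individual inputs from *every* update, even one designed with knowledge of the data and of the attack. The attack outputs a list of candidates, and its accuracy obeys an arcsine law that no attacker can improve at any cosine. At the threshold, there is an update that hides every input. We also give guarantees for other activations, for lists of linear size and for any polynomial number of incoherent inputs. Finally, we show that on random inputs the threshold for SGD and Adam drops to zero, for any number of local steps within a step-size budget that permits feature learning.

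## 1. Introduction

Gradient inversion reconstructs training inputs from a gradient (Zhu et al., 2019; Geiping et al., 2020). In Federated Averaging (McMahan et al., 2017), however, the server sees only the weights before and after local training. Zhu, Yao and Blaschko (2023) proposed the Surrogate Model Extension (SME) for this setting. It treats the weight update as if it were a gradient at a surrogate model between the two endpoints. Their theorems bound the cosine similarity between the update and that gradient.

Those theorems stop short of the privacy question, because they do not say that a high cosine permits reconstruction. The implication is far from clear. The discrepancy between update and gradient has constant relative size and depends on the data. It could erase exactly the part of the gradient that identifies individual examples. The same gap underlies two questions that Zhu et al. (2023) leave open: whether Adam interferes with the attack, and how a client's privacy trades off against its contribution to training.

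We close this gap for wide two-layer networks. We view the gradient as a codeword and the update as an adversarial corruption of it, and we find the radius up to which the code can be list decoded. The decoder needs no labels and no information about how the update was produced.

**Contributions.** (i) We give a polynomial-time attack that converts cosine similarity into reconstruction accuracy for every update (Theorem 4.1). (ii) We show that its guarantee is optimal at every cosine, which identifies the threshold $\rho_*$ (Corollary 4.2 and Theorem 4.3). (iii) We extend the attack to lists of size $O(N)$ for $N$ inputs, and to $N$ far above the input dimension (Theorems 4.4 and 4.5). (iv) We turn cosine bounds at surrogate models into reconstruction guarantees, and prove leakage from multi-step Adam updates (Section 5).

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the attack and the matching defense. Section 5 applies them to local training, and Section 6 concludes. Appendix A contains all proofs.

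## 2. Related Works

Dimitrov et al. (2022) attack multi-step updates by simulating local training. SME avoids the simulation, and Xia et al. (2025) and Ghosh and Bhattacharya (2026) refine its surrogate. These methods are supported by experiments and by bounds on the matching objective. SPEAR (Dimitrov et al., 2024) inverts gradients exactly through their low rank and sparsity, and Bakarsky et al. (2025) accelerate it by dictionary learning.

The closest provable attack is that of Wang, Lee and Lei (2023), from whom we take the use of Hermite moment tensors. Liu et al. (2024) analyze it under particular defenses, including Gaussian noise, clipping, dropout and two local steps. They obtain no attack guarantee for pruning. Cairney-Leeming et al. (2026) find a sharp reconstruction transition under differential privacy. Habani et al. (2026) report that Adam is comparatively resistant to attacks based on stationarity conditions. We know of no earlier reconstruction guarantee for arbitrary perturbations of constant relative size.

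Our decoder builds on robust tensor decomposition. Clipping an unfolding and then contracting with a Gaussian tensor is due to Schramm and Steurer (2017), following Ma, Shi and Steurer (2016). Hopkins and Steurer (2017) weakly recover a constant fraction of orthonormal components from a tensor that has constant correlation with the signal. Their result is the tensor counterpart of our Theorem 4.4(a). The new ingredient here is Lemma 4.6, which gives the exact dependence on the overlap and allows arbitrary weights and non-orthogonal components. Our greedy pruning follows Frieze and Kannan (1999), and our defense is a form of microaggregation (Domingo-Ferrer and Mateo-Sanz, 2002).

## 3. Preliminaries

### 3.1 Gradients of a Two-Layer Network

The network is $f(x)=\sum_{j=1}^m v_j\sigma(\langle w_j,x\rangle)\in\mathbb R^k$, with $k$ fixed. At initialization $w_j\sim\mathcal N(0,I_d)$, and the entries of $v_j$ have mean $0$, variance $1$ and magnitude at most $2$. All entries are independent, and the $v_j$ are identically distributed. The inputs $x_1,\dots,x_N\in\mathbb R^d$ are unit vectors chosen independently of the initialization. Their Gram matrix is $K$.

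Let $\varphi=\sigma'$. For any loss that is a function of the outputs, the first-layer gradient has rows
$$G(\delta)_j=\sum_{i=1}^N\langle v_j,\delta_i\rangle\,\varphi(\langle w_j,x_i\rangle)\,x_i, \tag{1}$$
where $\delta_i\in\mathbb R^k$ is the error back-propagated for example $i$. We normalize $\sum_i|\delta_i|^2=1$ and call $p_i=|\delta_i|^2$ the *weight* of example $i$. Formula (1) makes sense for every $\varphi$ with $\mathbb E\varphi(z)^4<\infty$, where $z\sim\mathcal N(0,1)$. This is all we assume about $\varphi$.

We write $|\cdot|$ for Euclidean and Frobenius norms. On $m\times d$ matrices we use $\langle\Delta,\Delta'\rangle=\frac1m\sum_j\langle\Delta_j,\Delta'_j\rangle$, with norm $\|\cdot\|$.

### 3.2 Threat Model

The attacker sees the initial parameters and an **arbitrary** matrix $\Delta\in\mathbb R^{m\times d}$, such as the first-layer block of a weight update. It knows $N$ and the fixed constants in each theorem. It outputs a list $\mathcal Y$ of unit vectors, to which we add the zero vector for convenience. We set
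$$\rho=\cos(\Delta,G(\delta)),\qquad q_i=\max_{y\in\mathcal Y}|\langle y,x_i\rangle|,$$
and call $q_i$ the *overlap* with input $i$. The similarity loss of SME is $\mathcal L_{sim}=1-\rho$.

*Polynomial width* means $m\ge(Nd)^C$. This exponent, and that of the running time, depend on the fixed constants. We count real arithmetic and singular value decompositions as polynomial-time operations.

*With high probability* has the following meaning. With probability $1-O(1/d)$, the initialization is such that for every pair $(\Delta,\delta)$ the claim holds with probability $1-O(1/d)$ over the attack's own coins. Thus $\Delta$ and $\delta$ may depend on the data and the initialization in any way.

### 3.3 Hermite Expansion of the Gradient

Write $\varphi=\sum_l\varphi_lh_l$ in orthonormal Hermite polynomials. The degree-$l$ part of (1) is described by the tensor
$$S_l=S_l(\delta)=\sum_i\delta_i\otimes x_i\otimes x_i^{\otimes l}.$$
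Define
$$A(\delta)=\varphi_0^2|S_0|^2+\varphi_1^2|S_1|^2,\qquad \Psi(q)=\sum_{l\ge2}\varphi_l^2q^{2l}.$$
The quantity $A(\delta)$ is the energy of the part of the gradient that is affine in $w_j$. That part depends only on weighted first and second moments of the inputs.

For ReLU, $\sum_l\varphi_l^2t^l=\frac14+\frac{\arcsin t}{2\pi}$. Hence $\mathbb E\varphi^2=\frac12$, $\varphi_0^2=\frac14$, $\varphi_1^2=\frac1{2\pi}$ and $\Psi(q)=\frac{\arcsin(q^2)-q^2}{2\pi}$.

## 4. Inverting Weight Updates through List Decoding

### 4.1 From Cosine Similarity to Reconstruction

Our main result says that any alignment beyond what the affine part can explain is paid for in overlap.

**Theorem 4.1.** *Fix $\varphi$, $\kappa\ge1$ and $\varepsilon>0$, and suppose $\|K\|_{op}\le\kappa$. For polynomial width, GLD (Algorithm 1) runs in polynomial time, and with high probability*
$$\kappa\sum_ip_i\Psi(q_i)\ \ge\ \rho^2\|G(\delta)\|^2-A(\delta)-\varepsilon. \tag{2}$$

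**Corollary 4.2.** *For ReLU and $\|K-I\|_{op}\le\varepsilon\le\frac12$, under the same conditions,*
$$\rho^2\ \le\ \frac12+\frac1\pi+\frac1\pi\sum_ip_i\big(\arcsin(q_i^2)-q_i^2\big)+O(\varepsilon). \tag{3}$$

**Remark.** The right side of (3) runs from $\rho_*^2$ to $1$ as the overlaps run from $0$ to $1$. So $\mathcal L_{sim}$ below $1-\rho_*\approx0.0954$ forces leakage, and $\rho\to1$ forces accurate recovery of almost all the weight. For example, when $\varepsilon$ is small, $\rho=0.98$ guarantees overlap at least $0.9$ for $70\%$ of the weight. The same list works for every $\delta$, so one may choose the most favorable reweighting of the examples.

### 4.2 A Matching Defense

Let $\sigma$ be ReLU, $k=1$ and $\delta_i=N^{-1/2}$. Partition the examples into groups. Let $B_i$ be the size of the group containing $i$, and let $\bar x_i$ be the normalized sum of that group. With $\psi_B=\sum_{l\ge2}\varphi_lB^{-l/2}h_l$, the client releases
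$$\Delta_j=\frac{v_j}{\sqrt N}\sum_i\Big[\varphi_0+\varphi_1\langle w_j,x_i\rangle+\psi_{B_i}(\langle w_j,\bar x_i\rangle)\Big]x_i. \tag{4}$$
This keeps the affine part intact and computes the rest from group sums.

**Theorem 4.3.** *Let the inputs be a uniformly random orthonormal frame. Fix a partition, and suppose that $n=N-\#\text{groups}$ is positive.*

*(a) As $m\to\infty$, uniformly in $N$, $d$ and the partition, the release (4) satisfies, in probability,*
$$\rho^2=\frac12+\frac1\pi+\frac1{\pi N}\sum_i\Big(\arcsin\frac1{B_i}-\frac1{B_i}\Big)+o(1).$$

*(b) For any attacker with unlimited computation that outputs at most $M$ vectors, with probability at least $1-\zeta$,*
$$q_i\le B_i^{-1/2}+\sqrt{2\log(2NM/\zeta)/n}\qquad\text{for all } i.$$

**Remark.** Let $N\to\infty$ with $\log M=o(N)$. A single group gives $\rho\to\rho_*$ and $\max_iq_i\to0$. Groups of size $B\ge2$ give equality in (3) with every overlap equal to $B^{-1/2}$. Singletons together with one large group give equality at every $\rho\in[\rho_*,1)$. Hence no attacker has a better guarantee than (3), even with unlimited time and a subexponential list.

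### 4.3 Short Lists and Large Data Sets

The threshold is unchanged if the list must have linear size.

**Theorem 4.4.** *Fix $\varphi$, $\kappa,b\ge1$ and $\gamma\in(0,1)$. Suppose $\|K\|_{op}\le\kappa$ and $p_i\le b/N$ for all $i$. There are constants $c,C>0$ and a polynomial-time attack with at most $CN$ outputs such that, for polynomial width and with high probability:*

*(a) If $\rho^2\|G(\delta)\|^2\ge A(\delta)+\gamma$, then $q_i\ge c$ for at least $cN$ inputs.*

*(b) If $\varphi$ is not a polynomial, $|K_{ii'}|\le1-1/\kappa$ for $i\ne i'$, and $\rho\ge1-c$, then the inputs with $q_i\le1-\gamma$ have total weight less than $\gamma$.*

A bound on $\|K\|_{op}$ forces $N\le\kappa d$. Higher Hermite degrees remove this restriction. Let $\tau_s=\sum_{l\ge3s-1}\varphi_l^2$, which is $\Theta(s^{-1/2})$ for ReLU.

**Theorem 4.5.** *Fix $\varphi$, an integer $s\ge1$ and $\varepsilon\in(0,1)$. Suppose $N|K_{ii'}|^s\le\varepsilon$ for all $i\ne i'$. For polynomial width there is a polynomial-time attack such that, with high probability,*
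$$\tau_s\sum_ip_i\big(1-q_i^{4s}\big)\le\min_{c\in\mathbb R}\|c\Delta-G(\delta)\|^2+O(\varepsilon).$$

For any polynomial number of random unit inputs, a constant $s$ suffices. Adversarial error of constant size is therefore tolerated even when the gradient has no low-rank structure.

### 4.4 Implementation of the Attack

Let $H_l(w)\in\mathrm{Sym}^l(\mathbb R^d)$ be the Hermite tensor, defined by $\langle H_l(w),x^{\otimes l}\rangle=h_l(\langle w,x\rangle)$ for unit $x$. The attacker computes
$$T_l(\Delta)=\frac1m\sum_jv_j\otimes\Delta_j\otimes H_l(w_j)\ \in\ \mathcal A\otimes\mathrm{Sym}^l(\mathbb R^d),\qquad\mathcal A=\mathbb R^k\otimes\mathbb R^d.$$
For the true gradient this is close to $\varphi_lS_l$. For a general update it need not be close to any low-rank tensor, so we need a statement about arbitrary tensors. Write $T(a,x)=\langle T,a\otimes x^{\otimes l}\rangle$.

**Lemma 4.6.** *Fix $l\ge2$, $\kappa\ge1$ and $\varepsilon\in(0,1)$, and let $\mathcal A$ be any Euclidean space. There is a randomized algorithm that takes $T\in\mathcal A\otimes\mathrm{Sym}^l(\mathbb R^d)$, $N$ and $\zeta$, runs in time polynomial in $\dim\mathcal A$, $d$, $N$ and $\log(1/\zeta)$, and outputs a list with the following property. Fix unit vectors $a_1,\dots,a_N\in\mathcal A$ and $x_1,\dots,x_N\in\mathbb R^d$ whose two Gram matrices have norm at most $\kappa$. With probability at least $1-\zeta$, the list contains $y_1,\dots,y_N$ with*
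$$\sum_i\Big(T(a_i,x_i)-\langle y_i,x_i\rangle^l\,T(a_i,y_i)\Big)^2\le\varepsilon^2|T|^2. \tag{5}$$

Thus whatever correlation $T$ has with $x_i$ is explained by one listed vector, at a discount of $q_i^l$. Squaring these discounts and summing over degrees produces $\Psi$.

> **Algorithm 1: Gradient List Decoding.** The constants $L,J,R$ are set in Appendix A.
>
> For each $l=2,\dots,L$ and each level $\theta$ on a geometric grid:
> 1. Normalize $T_l(\Delta)$. From each of its last $l$ slots, remove the singular directions whose singular value exceeds $\theta$.
> 2. Contract the result with $J$ independent Gaussian tensors to obtain $J$ symmetric $d\times d$ matrices.
> 3. Let $V$ be the span of the $R$ leading eigenvectors of each matrix. Add a net of the unit sphere of $V$ to the list.
> 4. Repeat steps 2 and 3 polynomially many times.

## 5. Consequences for Local Training

### 5.1 Surrogate Models

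A gradient at a surrogate model is close to a reweighted gradient at initialization, provided few neurons have switched.

**Proposition 5.1.** *Let $\sigma$ be ReLU and $\|K\|_{op}\le\kappa$. Consider a surrogate $(\hat w_j,\hat v_j)_j$ with $\frac1m\sum_j|\hat v_j-v_j|^2\le\nu$. Suppose that on each input at most $\nu m$ neurons have changed their activation state. Let $\hat G$ be the first-layer gradient at the surrogate, scaled so that its error vector $\delta$ has norm one. Then $\|\hat G-G(\delta)\|^2\le\kappa(2+8k)\nu$.*

So (3) holds with $\rho=\cos(\Delta,\hat G)$, at an additional cost of $O(\sqrt\nu)$. Every cosine bound at such a surrogate becomes a reconstruction guarantee. The attacker does not have to find the surrogate.

### 5.2 Adam and Many Local Steps

Adaptive updates can lie below $\rho_*$. For example, taking coordinatewise signs of a Gaussian vector gives cosine about $\sqrt{2/\pi}\approx0.80$. However, the defense (4) moves a neuron toward inputs on which it is inactive. An optimizer barely does so, and this removes the threshold.

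**Theorem 5.2.** *Let $\sigma$ be ReLU, and let the inputs be independent and uniform on the sphere, with $N\le d^{1/4}$. The client runs any number of Adam steps (Kingma and Ba, 2015) with $\beta_1^2<\beta_2<1$, a positive stabilizer and no weight decay. The step sizes satisfy $\Lambda=\sum_t\eta_t\le d^{-1/3}$. The loss, the mini-batches and the training of the other layers are arbitrary. Suppose the first-layer update satisfies $\|\Delta\|\ge\Lambda d^{2/5}$.*

*Then for fixed $\varepsilon>0$, large $d$ and polynomial width, with high probability (also over the inputs), GLD achieves*
$$\sum_ip_iq_i^4\ge c_0\rho^2-\varepsilon,$$
*where $c_0>0$ is an absolute constant. The same holds for SGD, with or without momentum, if step $t$ moves each row by at most $\eta_t\sqrt d$.*

**Remark.** The largest possible value of $\|\Delta\|$ is of order $\Lambda\sqrt d$, so the norm condition only excludes nearly total cancellation of the steps. Rows may move a distance of order $d^{1/6}$, so pre-activations may change by much more than their initial size. When $G(\delta)$ is the loss gradient, $\rho$ is the first-order decrease in loss relative to the best update of the same norm. In this sense, any constant contribution to training forces constant leakage.

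## 6. Discussion and Conclusion

For wide two-layer networks, cosine similarity with a gradient is by itself a certificate of leakage. On nearly orthogonal inputs, (3) states exactly how much it certifies, and an efficient attack attains the bound. A purpose-built defense can keep cosine $\rho_*$ while hiding every input. Under the conditions of Theorem 5.2, ordinary local training cannot do so at any constant cosine.

**Limitations and Future Work.** The exponents in the width and the running time grow with $\kappa$ and $1/\varepsilon$, so GLD is not a practical attack, and we report no experiments. Exact optimality is proved for orthonormal inputs and polynomial-size lists. Raw images can have large $\kappa$. The first layer must be dense and randomly initialized, which excludes convolutions and later communication rounds. Theorem 5.2 assumes a constant cosine and yields constant overlap, not exact recovery. The optimal law for exactly $N$ guesses, and the threshold when $N\gg d$, remain open.

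**Societal Impact.** Our results give a necessary condition against which defenses can be checked. The defense (4) reveals moments of the data and is not differentially private.

## A. Proofs

We use the following standard facts.

**(F1)** The coordinates of $H_0(w),H_1(w),\dots$ in orthonormal bases of the spaces $\mathrm{Sym}^l$ are orthonormal in $L^2$. For unit $x$, $\mathbb E[\varphi(\langle w,x\rangle)H_l(w)]=\varphi_lx^{\otimes l}$. For standard Gaussians $z,z'$ with correlation $t$, $\mathbb E[\varphi(z)\psi(z')]=\sum_l\varphi_l\psi_lt^l$.

**(F2)** (Schur.) If $P$ is positive semidefinite with unit diagonal, the entrywise product $K\circ P$ has its spectrum in $[\lambda_{\min}(K),\lambda_{\max}(K)]$.

**(F3)** (Tropp, 2012.) Let $M_r$ be symmetric $d\times d$ matrices with $\sum_rM_r^2\preceq\theta^2I$, and let $g_r$ be independent standard Gaussians. Then $\Pr(\|\sum_rg_rM_r\|_{op}\ge t)\le2d\,e^{-t^2/2\theta^2}$.

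Put $a_i=(\delta_i/|\delta_i|)\otimes x_i$, with an arbitrary unit first factor if $\delta_i=0$. Then $\langle T,S_l\rangle=\sum_i|\delta_i|\,T(a_i,x_i)$. By (F2), the Gram matrix of the $a_i$ has norm at most $\|K\|_{op}$. Also $|S_l|^2=\sum_{i,i'}\langle\delta_i,\delta_{i'}\rangle K_{ii'}^{l+1}$ lies in $[\lambda_{\min}(K),\lambda_{\max}(K)]$.

### A.1 The Initialization

**Lemma A.1.** *Fix $L$, $\varphi$ and $\xi\in(0,1)$. For polynomial width, with probability $1-O(1/d)$, the following hold for all $\Delta$ and all normalized $\delta$:*

1. $\sum_{l\le L}|T_l(\Delta)|^2\le(1+\xi)\|\Delta\|^2$;
2. $\sum_{l\le L}|T_l(G(\delta))-\varphi_lS_l|^2\le\xi^2$;
3. $\big|\,\|G(\delta)\|^2-\sum_{l\ge0}\varphi_l^2|S_l|^2\big|\le\xi$.

*Proof.* Let $F_j=(v_j\otimes H_l(w_j))_{l\le L}$. Consider three matrices: $\frac1m\sum_jF_jF_j^\top$, the matrix of the linear map $\delta\mapsto(T_l(G(\delta)))_{l\le L}$, and the matrix of the quadratic form $\delta\mapsto\|G(\delta)\|^2$. By (F1), their means are the identity, the map $\delta\mapsto(\varphi_lS_l)_{l\le L}$, and the form $\sum_l\varphi_l^2|S_l|^2$.

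Each is an average of $m$ i.i.d. matrices. Their Frobenius norms have second moment $(Nd)^{O(1)}$, because $\mathbb E\varphi^4<\infty$ and $\mathbb E|H_l(w)|^4=O(d^{2l})$. By Chebyshev's inequality, all three averages are within $\xi$ of their means with the stated probability. This gives 2 and 3. It also gives 1, since $(T_l(\Delta))_{l\le L}=\frac1m\sum_j\Delta_j\otimes F_j$ up to the order of the slots. ∎

### A.2 Proof of Lemma 4.6

Assume $|T|=1$, as the case $T=0$ is trivial. Set
$$\gamma=\frac{\varepsilon}{6l\sqrt\kappa},\qquad J=\lceil2/\gamma^2\rceil,\qquad R=\lceil36/\gamma^2\rceil.$$
Let $T_a\in\mathrm{Sym}^l$ be the contraction of $T$ with $a$, and let $\lambda_i=|T_{a_i}|\le1$. The Gram bound gives $\sum_i\lambda_i^2\le\kappa$.

Indices with $\lambda_i<\gamma/\sqrt N$ contribute at most $\gamma^2$ to (5) if we take $y_i=0$. For every other $i$, let $\bar\lambda_i\le1$ be the power of two in $[\lambda_i,2\lambda_i)$, and put $\theta_i=\bar\lambda_i/\gamma$. These values lie in a grid $\Theta$ of ratio two and size $O(\log(N/\gamma))$, which is known to the algorithm.

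**Step 1: clipping.** Unfold $T$ into a matrix whose rows are indexed by one of the $l$ symmetric slots. Its singular values $s_r$ satisfy $\sum_rs_r^2=1$. For $\theta\in\Theta$, let $Q_\theta$ project onto the orthogonal complement of the left singular vectors with $s_r>\theta$. Let $T^\theta$ be obtained by applying $Q_\theta$ in all $l$ slots. Its unfolding has operator norm at most $\theta$. The Gram bound on the $x_i$ gives
$$\sum_i\bar\lambda_i^2|x_i-Q_{\theta_i}x_i|^2\le\sum_{\theta\in\Theta}\gamma^2\theta^2\kappa\,\#\{r:s_r>\theta\}=\gamma^2\kappa\sum_r\sum_{\theta<s_r}\theta^2\le\tfrac43\gamma^2\kappa. \tag{6}$$

**Step 2: one trial.** For $g\in\mathcal A\otimes(\mathbb R^d)^{\otimes(l-2)}$, let $M(g)$ be the symmetric matrix obtained by contracting $T^\theta$ with $g$. Let $W(g)$ be spanned by the eigenvectors of its $R$ nonzero eigenvalues of largest magnitude, or of all nonzero eigenvalues if there are fewer.

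A trial draws independent standard Gaussians $g_1,\dots,g_J$ and sets $V_h=W(g_1)+\dots+W(g_h)$, with $V_0=\{0\}$ and $V=V_J$. It adds a $\gamma$-net of the unit sphere of $V$ to the list. The space $V$ has bounded dimension and lies in the range of $Q_\theta$.

*Claim.* Fix a unit vector $a$ with $|T_a|\le\lambda:=\gamma\theta$. With probability at least $(4d)^{-O(\gamma^{-6})}$, every vector in
$$\mathcal I=\{T^\theta_a(u_1,\dots,u_{l-1},\cdot):|u_1|=\dots=|u_{l-1}|=1\}$$
is within $\gamma\lambda$ of $V$.

To prove the claim, condition on $V_{h-1}$ and suppose some $\omega\in\mathcal I$ is farther than $\gamma\lambda$ from it. Write $\omega=M(e)u_{l-1}$, where $e=a\otimes u_1\otimes\dots\otimes u_{l-2}$. Then $|M(e)|\le\lambda$.

Decompose $g_h=Ze+g^\perp$ with $g^\perp\perp e$. For an orthonormal basis $(e_r)$ containing $e$, the sum $\sum_rM(e_r)^2$ is the unfolding of $T^\theta$ times its transpose. It is therefore at most $\theta^2I$. By (F3), $\|M(g^\perp)\|_{op}\le t:=\theta\sqrt{2\log4d}$ with probability at least $\frac12$. Independently,
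$$Z\ge\frac{6t}{\gamma\lambda}=\frac{6\sqrt{2\log4d}}{\gamma^2}$$
with probability at least $(4d)^{-O(\gamma^{-4})}$.

On both events, $\|M(g_h)/Z-M(e)\|_{op}\le\gamma\lambda/6$. The $(R+1)$-st singular value of $M(e)$ is at most $\lambda/\sqrt R\le\gamma\lambda/6$. By Weyl's inequality, that of $M(g_h)/Z$ is at most $\gamma\lambda/3$. Hence $\|(I-P_{W(g_h)})M(e)\|_{op}\le\gamma\lambda/2$, and $\omega$ is within $\gamma\lambda/2$ of $V_h$.

Let $U$ be the unfolding of $T_a^\theta$. Since $\omega=U(u_1\otimes\dots\otimes u_{l-1})$,
$$|(P_{V_h}-P_{V_{h-1}})U|^2\ge\operatorname{dist}(\omega,V_{h-1})^2-\operatorname{dist}(\omega,V_h)^2>\tfrac34\gamma^2\lambda^2.$$
The left sides sum over $h$ to at most $|U|^2\le\lambda^2$, so this cannot happen $J$ times. Thus, if both events occur at every stage at which such an $\omega$ exists, then $\mathcal I$ ends within $\gamma\lambda$ of $V$. Multiplying the at most $J$ conditional probabilities proves the claim.

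**Step 3: conclusion.** Run $(4d)^{O(\gamma^{-6})}\log(2N/\zeta)$ trials at each level. With probability at least $1-\zeta$, every remaining $i$ has a trial at level $\theta=\theta_i$ that satisfies the claim for $a=a_i$.

For that trial let $\tilde x=P_Vx_i$. Let $y_i$ be a net point within $\gamma$ of $\tilde x/|\tilde x|$, or $0$ if $\tilde x=0$. Then $|\tilde x-\langle y_i,x_i\rangle y_i|\le\gamma$. Changing one slot at a time gives
$$\begin{aligned}
|T(a_i,x_i)-T^\theta(a_i,x_i)|&\le l\bar\lambda_i|x_i-Q_\theta x_i|,\\
|T^\theta(a_i,x_i)-T^\theta(a_i,\tilde x)|&\le l\gamma\bar\lambda_i,\\
|T(a_i,\tilde x)-\langle y_i,x_i\rangle^lT(a_i,y_i)|&\le l\gamma\bar\lambda_i.
\end{aligned}$$
The second line uses the claim, the symmetry of $T_a^\theta$, and $x_i-\tilde x\perp V$. Also $T^\theta(a_i,\tilde x)=T(a_i,\tilde x)$, because $Q_\theta\tilde x=\tilde x$. By (6) and $\sum_i\bar\lambda_i^2\le4\kappa$, the left side of (5) is at most
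$$\gamma^2+2l^2\big(\tfrac43\gamma^2\kappa+16\gamma^2\kappa\big)\le36l^2\kappa\gamma^2=\varepsilon^2.\qquad∎$$

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Work on the event of Lemma A.1. Write $G=G(\delta)$, $T_l=T_l(\Delta)$ and $r_l=|\langle T_l,S_l\rangle|/|T_l|$, with $r_l=0$ if $T_l=0$. Let $c$ attain $D=\min_c\|c\Delta-G\|$, so that $D^2=(1-\rho^2)\|G\|^2$. By parts 1 and 2 of the lemma,
$$\sum_{l\le L}\varphi_l^2\big(|S_l|^2-r_l^2\big)\le\sum_{l\le L}|cT_l-\varphi_lS_l|^2\le\big((1+\xi)D+\xi\big)^2. \tag{7}$$
Every term on the left is nonnegative.

By part 3, $D^2\le\|G\|^2\le\kappa\mathbb E\varphi^2+\xi$, so the right side of (7) is $D^2+O(\xi)$. Drop the terms $l=0,1$ and use part 3 again:
$$\rho^2\|G\|^2=\|G\|^2-D^2\le A(\delta)+\sum_{l=2}^L\varphi_l^2r_l^2+\kappa\sum_{l>L}\varphi_l^2+O(\xi). \tag{8}$$

GLD applies Lemma 4.6 to $T_2,\dots,T_L$, with accuracy $\varepsilon'$ and $\zeta=1/d$, and joins the lists. By (5) and Cauchy–Schwarz,
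$$|\langle T_l,S_l\rangle|\le\sum_i|\delta_i|\,q_i^l\,|(T_l)_{a_i}|+\varepsilon'|T_l|\le|T_l|\Big[\Big(\kappa\sum_ip_iq_i^{2l}\Big)^{1/2}+\varepsilon'\Big].$$
Therefore
$$r_l^2\le\kappa\sum_ip_iq_i^{2l}+3\sqrt\kappa\,\varepsilon'. \tag{9}$$
Substitute (9) into (8). Taking $L$ large and $\xi,\varepsilon'$ small proves (2).

For the corollary, take $\kappa=1+\varepsilon$. Every $|S_l|^2$ lies in $[1-\varepsilon,1+\varepsilon]$. Hence $\|G\|^2=\frac12+O(\varepsilon)$ and $A(\delta)=\frac14+\frac1{2\pi}+O(\varepsilon)$, and (2) becomes (3). ∎

### A.4 Proof of Theorem 4.3

(a) The inputs are orthonormal, so inner products of rows split over $i$. The Gaussians $\langle w,x_i\rangle$ and $\langle w,\bar x_i\rangle$ have correlation $B_i^{-1/2}$. By (F1),
$$\mathbb E\langle\Delta,G\rangle=\mathbb E\|\Delta\|^2=\varphi_0^2+\varphi_1^2+\frac1N\sum_i\Psi(B_i^{-1/2}),\qquad\mathbb E\|G\|^2=\tfrac12.$$
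The function $\psi_B$ is a Gaussian smoothing of $\varphi-\varphi_0-\varphi_1z$. By Jensen's inequality, its fourth moment is bounded uniformly in $B$. Thus each of the three random quantities is an average of $m$ i.i.d. terms of bounded variance. Chebyshev's inequality proves (a).

(b) Let $X$ have rows $x_i$. The release (4) depends on $X$ only through the group sums and $X^\top X$. Let $\mathcal C\subset\mathbb R^N$ be the $n$-dimensional space of vectors that sum to zero on each group, and let $P$ be the projector onto it.

We may generate $X=OX'$, where $X'$ is a uniform frame and $O$ is an independent Haar orthogonal map of $\mathcal C$ that fixes $\mathcal C^\perp$. The group sums and $X^\top X$ do not depend on $O$. The attacker's list is therefore independent of $O$. For a listed vector $y$,
$$\langle x_i,y\rangle=\langle(I-P)e_i,X'y\rangle+\langle Pe_i,OPX'y\rangle,\qquad|X'y|\le1.$$
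The first term is at most $|(I-P)e_i|=B_i^{-1/2}$ in magnitude. By the spherical cap bound (Ball, 1997, Lemma 2.2), the second exceeds $t$ in magnitude with probability at most $2e^{-nt^2/2}$. A union bound over the $NM$ pairs finishes the proof. ∎

### A.5 Proof of Theorem 4.4

**Greedy pruning.** Given $T$ and $\varepsilon$, put $\tau=\varepsilon|T|/\sqrt N$ and start from the residual $T'=T$. Run Lemma 4.6 on $T'$ with fresh coins. For a listed $y$, let $u\in\mathcal A$ be the contraction of $T'$ with $y^{\otimes l}$. If some $y$ has $|u|>\tau$, output that $y$, subtract $u\otimes y^{\otimes l}$ from $T'$, and repeat. Otherwise stop.

Each subtraction lowers $|T'|^2$ by $|u|^2$. So there are at most $N/\varepsilon^2$ outputs $y_h$, and $\sum_h|u_h|\le|T|^2/\tau=|T|\sqrt N/\varepsilon$. Choose $\zeta$ so that all calls succeed with probability $1-1/d$. At termination, (5) gives
$$\Big(\sum_iT'(a_i,x_i)^2\Big)^{1/2}\le\varepsilon|T'|+\sqrt N\tau\le2\varepsilon|T|.$$

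Let $I$ be any set of inputs whose overlap with the outputs is at most $q$. Let $\delta_I$ be $\delta$ with the entries outside $I$ set to zero. Since $T=T'+\sum_hu_h\otimes y_h^{\otimes l}$,
$$\begin{aligned}
|\langle T,S_l(\delta_I)\rangle|&\le2\varepsilon|T|+\sqrt{b/N}\;q^{l-1}\sum_h\sum_i|\langle u_h,a_i\rangle\langle y_h,x_i\rangle|\\
&\le|T|\Big(2\varepsilon+\frac{\sqrt b\,\kappa\,q^{l-1}}{\varepsilon}\Big).
\end{aligned} \tag{10}$$
The last step bounds each inner sum by $\kappa|u_h|$, using Cauchy–Schwarz and the two Gram bounds. The attack joins the pruned lists for the finitely many pairs $(l,\varepsilon)$ used below.

(a) Choose $L$ and $\xi$ so that the last two terms of (8) sum to at most $\gamma/2$. Then some $l\in[2,L]$ has $r_l\ge\gamma_1:=(\gamma/(2\mathbb E\varphi^2))^{1/2}$.

Take $\varepsilon=\gamma_1/8$, $q=\gamma_1\varepsilon/(4\sqrt b\,\kappa)$ and $I=\{i:q_i\le q\}$. Because $\gamma_1\le\sqrt\kappa$, we may enlarge $\kappa$ or shrink $\gamma_1$ so that $\varepsilon,q<1$. By (10), $I$ contributes at most $\gamma_1|T_l|/2$ to $\langle T_l,S_l\rangle$. Its complement contributes at most $(\kappa b\,\#I^c/N)^{1/2}|T_l|$. Hence $\#I^c\ge\gamma_1^2N/(4b\kappa)$.

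(b) Take $\varepsilon=\gamma/16$. Since $\varphi$ is not a polynomial, we can fix $l\ge2$ with $\varphi_l\neq0$ and
$$\kappa(1-1/\kappa)^{l-1}\le\gamma/4,\qquad\sqrt b\,\kappa(1-\gamma)^{l-1}/\varepsilon\le\gamma/16.$$
We have $\sum_{i'}K_{ii'}^2\le\kappa$. So the first condition and Gershgorin's theorem give $\|K^{\circ(l+1)}-I\|_{op}\le\gamma/4$.

Apply (7) with $L\ge l$. If $1-\rho$ and $\xi$ are small enough, a multiple $T$ of $T_l$ satisfies $|T-\varphi_lS_l|\le\gamma|\varphi_l|/(4\sqrt\kappa)$. In particular $|T|\le2|\varphi_l|$.

Suppose $I=\{i:q_i\le1-\gamma\}$ has weight at least $\gamma$. Then $\langle S_l(\delta),S_l(\delta_I)\rangle\ge3\gamma/4$ and $|S_l(\delta_I)|\le\sqrt\kappa$. Hence $|\langle T,S_l(\delta_I)\rangle|\ge\gamma|\varphi_l|/2$. But (10) bounds this quantity by $3\gamma|\varphi_l|/8$, a contradiction. ∎

### A.6 Proof of Theorem 4.5

Choose $L\ge3s-1$ with $\sum_{l>L}\varphi_l^2\le\varepsilon$, and take $\xi=\varepsilon$. For $3s-1\le l\le L$, let $h=\lfloor(l+1)/s\rfloor-1\ge2$. Regard $T_l$ as an element of $\mathcal A'\otimes\mathrm{Sym}^h(\mathbb R^{d^s})$, where $\mathcal A'=\mathcal A\otimes(\mathbb R^d)^{\otimes(l-hs)}$.

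The vectors $a_i\otimes x_i^{\otimes(l-hs)}$ and $x_i^{\otimes s}$ each contain at least $s$ factors $x_i$. By Gershgorin's theorem, their Gram matrices have norm at most $1+\varepsilon$, and $|S_l|^2\ge1-\varepsilon$. Lemma 4.6 and the derivation of (9) yield a list of unit tensors $Y\in(\mathbb R^d)^{\otimes s}$ with
$$r_l^2\le\sum_ip_i\hat q_i^{\,4}+O(\varepsilon),\qquad\hat q_i=\max_Y|\langle Y,x_i^{\otimes s}\rangle|.$$

For each $Y$, let $V$ be spanned by the left singular vectors of its $s$ single-slot unfoldings whose singular value exceeds $\varepsilon/s$. Then $\dim V\le s^3/\varepsilon^2$. Replacing $x$ by $P_Vx$ one slot at a time shows that $|\langle Y,x^{\otimes s}\rangle|\le|P_Vx|^s+\varepsilon$ for unit $x$. Output an $(\varepsilon/s)$-net of the unit sphere of each $V$. Then $\hat q_i\le q_i^s+2\varepsilon$, so $\hat q_i^{\,4}\le q_i^{4s}+8\varepsilon$.

If $D^2>\mathbb E\varphi^2$, the theorem is trivial. Otherwise the right side of (7) is $D^2+O(\varepsilon)$, and keeping only the terms $l\ge3s-1$ on its left proves the theorem. ∎

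### A.7 Proof of Proposition 5.1

Let $s_{ji},\hat s_{ji}\in\{0,1\}$ be the activation states at initialization and at the surrogate. Then
$$\|\hat G-G(\delta)\|^2\le\frac\kappa m\sum_{i,j}\Big(\langle\hat v_j-v_j,\delta_i\rangle\hat s_{ji}+\langle v_j,\delta_i\rangle(\hat s_{ji}-s_{ji})\Big)^2\le\kappa(2\nu+8k\nu),$$
where we used $|v_j|^2\le4k$. ∎

### A.8 Proof of Theorem 5.2

Write $x_i=\tilde x_i/|\tilde x_i|$ with $\tilde x_i\sim\mathcal N(0,I/d)$. With probability $1-O(1/d)$, all $|\tilde x_i|\ge\frac12$ and $\|K-I\|_{op}=O(N\sqrt{\log d/d})=o(1)$.

Step $t$ moves row $j$ by $-\eta_tu_j^t$. For Adam, Cauchy–Schwarz on the moving averages bounds every coordinate of $u_j^t$ by
$$\Gamma=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}.$$

**Step 1: an inactive neuron barely moves along the input.** Let $\chi=C_1N\sqrt{\log d}$ for a large absolute constant $C_1$. We claim that with probability $1-O(1/d)$ over the inputs, the following holds for every run. If neuron $j$ has been inactive on $x_i$ at all iterates before step $t$, then $|\langle u_j^t,x_i\rangle|\le\Gamma\chi$.

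Fix $i$, and let $\omega_r\in\mathbb R^{N-1}$ collect the $r$-th coordinates of the other vectors $\tilde x_{i'}$. Every gradient that neuron $j$ has received is a linear combination of those vectors. So $u=u_j^t$ has the form
$$u_r=\frac{\langle\mu,\omega_r\rangle}{(\omega_r^\top\Sigma\,\omega_r)^{1/2}+\epsilon_0},$$
where $\epsilon_0>0$ is the stabilizer, and $\mu$ and $\Sigma\succeq0$ do not depend on $r$.

For $y\in\mathbb R$, put $F_r=\langle\mu,\omega_r\rangle-y\epsilon_0$ and $E_r=F_r^2-y^2\omega_r^\top\Sigma\,\omega_r$. The set $\{r:u_r>y\}$ equals $\{F_r>0\}\cap\{E_r>0\}$ if $y\ge0$. It equals $\{F_r>0\}\cup\{E_r<0\}$ if $y<0$.

Polynomials of degree at most two in $N-1$ variables form a space of dimension at most $N^2$. Their positivity sets therefore have VC dimension at most $N^2$. By the Sauer–Shelah lemma, at most $2(d+1)^{2N^2}$ sets $\{r:u_r>y\}$ arise as $\mu,\Sigma,y$ vary. This family is independent of $\tilde x_i$.

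For each set in the family, its $\pm1$ indicator $\mathbf s$ satisfies $\langle\mathbf s,\tilde x_i\rangle\sim\mathcal N(0,1)$. A union bound over the family and over $i$ gives $|\langle\mathbf s,\tilde x_i\rangle|\le\chi/2$ throughout. Finally $u=\frac12\int_{-\Gamma}^{\Gamma}\mathbf s(y)\,dy$, where $\mathbf s(y)$ is the indicator of $\{r:u_r>y\}$. This proves the claim for Adam.

For SGD, $u$ lies in the span of the other inputs and has norm at most $\sqrt d$. With probability $1-O(1/d)$, each $x_i$ projects onto that span with norm at most $\chi/\sqrt d$. So the claim holds with $\Gamma=1$.

Now $\Lambda\Gamma\chi=O(d^{-1/12}\sqrt{\log d})<1$ for large $d$. Put $z_{ji}=\langle w_j,x_i\rangle$. By induction on $t$, a neuron with $z_{ji}<-1$ stays inactive on $x_i$, and
$$|\langle\Delta_j,x_i\rangle|\le\Lambda\Gamma\chi. \tag{11}$$

**Step 2: removing the affine part.** The functions $1$ and $z$ are linearly independent on $(-\infty,-1)$. So there are absolute constants $\alpha,\beta$ for which
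$$\psi(z)=\mathbf 1_{z>0}+(\alpha+\beta z)\mathbf 1_{z<-1}$$
has $\psi_0=\psi_1=0$. Let $G^\psi$ be (1) with $\psi$ in place of $\varphi$.

By Chebyshev's inequality, with probability $1-O(1/d)$ we have $\frac1m\sum_j|\alpha+\beta z_{ji}|=O(1)$ for all $i$. Then (11) and $\sum_i|\delta_i|\le\sqrt N$ give
$$\frac{|\langle\Delta,G^\psi(\delta)-G(\delta)\rangle|}{\|\Delta\|}=O\Big(\frac{\Lambda\chi\sqrt N}{\Lambda d^{2/5}}\Big)=O\big(d^{-1/40}\sqrt{\log d}\big)=o(1).$$
Lemma A.1 gives $\|G(\delta)\|^2\ge\frac12-\xi-o(1)$. Therefore
$$\cos^2\big(\Delta,G^\psi(\delta)\big)\,\|G^\psi(\delta)\|^2\ge\rho^2/2-\xi-o(1).$$

Apply Theorem 4.1 to $\psi$, with $\kappa=2$ and a small accuracy parameter. Here $A(\delta)=0$ and $\Psi(q)\le q^4\,\mathbb E\psi^2$. The theorem follows with $c_0=1/(4\,\mathbb E\psi^2)$. ∎
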